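\documentclass[11pt]{article}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{\operatorname{E}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\OPD}{\operatorname{OPD}}
\newcommand{\SPD}{\operatorname{SPD}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Law}{\mathcal{L}}
\newcommand{\eqd}{\overset{\mathcal{D}}{=}}
\newcommand{\lC}{\preccurlyeq_{C}}
\newcommand{\lCC}{\preccurlyeq_{CC}}

\title{Ordinal pattern dependence and concordance:\\ sharp bounds and a measure that satisfies the axioms}
\author{Claude}
\date{Autonomous unpublished manuscript}

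\begin{document}
\maketitle

\begin{abstract}
Ordinal pattern dependence of order $h$ was claimed to be a multivariate measure of dependence in an axiomatic sense. After a counterexample to the monotonicity axiom had been found, the claim was restated for two conditional versions of concordance ordering. We show that the first version fails for every $h\geq2$ and the second for every $h\geq1$, and we determine what holds instead. Under the first version, the distance of ordinal pattern dependence from its maximal value $1$ grows by at most the factor $h$. Every pair of nonnegative values allowed by this bound is attained by stationary time series, and the factor is optimal even for i.i.d.\ observations. We construct a weighted ordinal pattern dependence that satisfies all of the corresponding axioms for every $h$, and we classify the codings of ordinal patterns that do so. For moving averages with concordance ordered innovations, the optimal factor is $h(h+1)/2$. Under the original axioms, the only measure determined by ordinal patterns is zero.
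\end{abstract}

\section{Introduction}

There are many ways to summarize the dependence between two random vectors. One may start from a list of requirements, as Grothe, Schnieders and Segers \cite{GSS} do, or from a feature of the data that is to be captured. Ordinal pattern dependence, proposed in \cite{Schnurr}, is of the second kind. The coefficient $\OPD_h$ records how often $h+1$ consecutive observations of two time series are ranked alike.

Betken, Dehling, N\"u{\ss}gen and Schnurr \cite{BDNS} set out to connect the two points of view. Their main theorem states that $\OPD_h$ satisfies the five axioms of \cite{GSS}. Four of these are elementary. The fifth asks that the coefficient does not decrease when a pair $(\bX,\bY)$ is replaced by a more concordant pair $(\bX^*,\bY^*)$. Silbernagel and Schnurr \cite[Example 3.1]{SS} showed that this axiom fails. In its place, they stated that monotonicity holds for all $h$ under either of two conditional forms of concordance ordering \cite[Theorem 4.1]{SS}. To our knowledge, this is the strongest statement on the question so far.

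We show that the corrected statement is valid only for $h=1$, and only under the first of its two hypotheses. For $h\geq2$ it fails already for i.i.d.\ observations. We therefore ask for the smallest constant $K$ such that an ordering of the two pairs implies
\begin{equation}\label{eq:K}
1-\OPD_h(\bX^*,\bY^*)\leq K\,\bigl(1-\OPD_h(\bX,\bY)\bigr).
\end{equation}
The fifth axiom is the case $K=1$. We obtain the following answers for every $h\geq 1$.
\begin{center}
\begin{tabular}{ll}
\toprule
Ordering & Smallest $K$\\
\midrule
conditional concordance, hypothesis (a) of \cite{SS} & $h$\\
concordance of increments, or of moving average innovations & $h(h+1)/2$\\
concordance as in \cite{BDNS}, or hypothesis (b) of \cite{SS} & none is finite\\
\bottomrule
\end{tabular}
\end{center}
Under conditional concordance we also recover exact monotonicity. Giving partial credit to patterns whose $k$ largest entries occur at the same times yields a coefficient that satisfies all five axioms for every $h$. It equals $\OPD_1$ for $h=1$, and no measure satisfying the axioms approximates $1-\OPD_h$ within a smaller factor.

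Section~\ref{sec:main} contains the definitions and the main theorem. The new coefficient and a uniqueness result are presented in Section~\ref{sec:new}. Section~\ref{sec:other} treats the other orderings. The longer proofs are collected in Section~\ref{sec:proofs}.

\section{Ordinal pattern dependence and the axioms of multivariate dependence}\label{sec:main}

Fix $h\geq1$. We consider pairs $\bZ=(\bX,\bY)$ of random vectors $\bX=(X_0,\ldots,X_h)$ and $\bY=(Y_0,\ldots,Y_h)$, typically windows of a stationary bivariate process. We write $Z_i=(X_i,Y_i)$ and $\bZ_I=(Z_i)_{i\in I}$. Throughout, the components have continuous distributions, and almost surely there are no ties within $\bX$ or within $\bY$. Whenever two pairs $\bZ$ and $\bZ^*$ are compared, we require, as in \cite{SS}, that
\begin{equation}\label{eq:marg}
\bX\eqd\bX^*,\qquad \bY\eqd\bY^*.
\end{equation}
Starred quantities refer to $\bZ^*$, and inequalities between vectors are meant componentwise.

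\subsection{Ordinal pattern dependence}

Let $S_h$ be the group of permutations of $\{0,\ldots,h\}$. The ordinal pattern \cite{BP} of a vector $x$ without ties is the element $\Pi(x)=(\pi_0,\ldots,\pi_h)$ of $S_h$ with $x_{\pi_0}>\cdots>x_{\pi_h}$.

\begin{definition}
Put $p=\Pr(\Pi(\bX)=\Pi(\bY))$ and $q=\sum_{\pi\in S_h}\Pr(\Pi(\bX)=\pi)\Pr(\Pi(\bY)=\pi)$. The ordinal pattern dependence of order $h$ is
\[
\OPD_h(\bX,\bY)=\frac{p-q}{1-q}.
\]
\end{definition}

If $q=1$, then $p=1$. Here and below, we read $0/0$ as $0$. Since \eqref{eq:marg} gives $q=q^*$, inequality \eqref{eq:K} is equivalent to $1-p^*\leq K(1-p)$ whenever $q<1$.

\subsection{Axioms and conditional concordance}

\begin{definition}[\cite{GSS}, see also \cite{BDNS,SS}]
Let $\preccurlyeq$ be a relation between pairs of random vectors. A functional $\mu$ is a \emph{measure of dependence with respect to} $\preccurlyeq$ if
\begin{enumerate}
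\item $-1\leq\mu\leq1$;
\item $\mu(\bX,\bY)$ is unchanged when the components of $\bX$ and $\bY$ are permuted in the same way;
\item $\mu(\bX,\bY)$ is unchanged when one strictly increasing function is applied to all components of $\bX$, and another to all components of $\bY$;
\item $\mu(\bX,\bY)=0$ if $\bX$ and $\bY$ are independent;
\item $\bZ\preccurlyeq\bZ^*$ implies $\mu(\bX,\bY)\leq\mu(\bX^*,\bY^*)$.
\end{enumerate}
\end{definition}

Axiom 3 is stated in the form in which it applies to ordinal patterns. The relation used in \cite{GSS,BDNS} is concordance ordering: $W\lC W^*$ means that $\Pr(W\leq w)\leq\Pr(W^*\leq w)$ and $\Pr(W\geq w)\leq\Pr(W^*\geq w)$ for all $w$. We use the same symbol for the laws $\Law(W)$ and $\Law(W^*)$.

We need some standard facts about the bivariate case; see \cite[Section 3.8]{MS}. Ordered laws have the same marginals, and among the laws with given marginals the comonotone one is the largest. The ordering is preserved under mixtures, under addition of an independent vector, and under transformations of the two coordinates that are both increasing or both decreasing. In particular,
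\begin{equation}\label{eq:swap}
\tfrac12\bigl(\delta_{(a,b')}+\delta_{(a',b)}\bigr)\lC\tfrac12\bigl(\delta_{(a,b)}+\delta_{(a',b')}\bigr)\qquad\text{for } a<a',\ b<b'.
\end{equation}

A \emph{split} is a pair $(I,J)$ of disjoint nonempty sets with union $\{0,\ldots,h\}$. The two hypotheses of \cite[Theorem 4.1]{SS} are as follows.
\begin{itemize}
\item[(a)] For every split, almost surely,
\[
\Law(\bZ_I\mid\bZ_J)\lC\Law(\bZ^*_I\mid\bZ_J)\quad\text{and}\quad
\Law(\bZ_I\mid\bZ^*_J)\lC\Law(\bZ^*_I\mid\bZ^*_J).
\]
\item[(b)] $\bZ\lC\bZ^*$, and $\Law(\bZ_I\mid\bZ_J=z)\lC\Law(\bZ^*_I\mid\bZ^*_J=z)$ for every split and every $z$.
\end{itemize}
We refer to (a) as \emph{conditional concordance} and write $\bZ\lCC\bZ^*$. The next lemma shows that it covers, for instance, an arbitrary bivariate signal observed with two concordance ordered i.i.d.\ noise sequences.

\begin{lemma}\label{lem:latent}
Suppose that $(Z_i,Z_i^*)$, $0\leq i\leq h$, are conditionally independent given a $\sigma$-field $\G$, and that $\Law(Z_i\mid\G)\lC\Law(Z_i^*\mid\G)$ almost surely for each $i$. Then \eqref{eq:marg} holds and $\bZ\lCC\bZ^*$.
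\end{lemma}

\begin{proof}
Given $\G$, the laws of $\bX$ and $\bX^*$ are products of the same factors, and so are those of $\bY$ and $\bY^*$. This gives \eqref{eq:marg}. For every split,
\[
\Pr(\bZ_I\leq z\mid\G,\bZ_J,\bZ_J^*)=\prod_{i\in I}\Pr(Z_i\leq z_i\mid\G)
\leq\prod_{i\in I}\Pr(Z_i^*\leq z_i\mid\G)=\Pr(\bZ_I^*\leq z\mid\G,\bZ_J,\bZ_J^*),
\]
and likewise for upper orthants. Take conditional expectations given $\bZ_J$ or given $\bZ_J^*$. By one-sided continuity it suffices to consider rational $z$, so one null set serves for all $z$.
\end{proof}

Neither hypothesis makes $\OPD_h$ monotone for $h\geq2$.

\begin{example}\label{ex:iid}
Let $(A,B)$ and $(A^*,B^*)$ be uniformly distributed on the graphs of the permutations
\[
(6,1,2,3,4,5)\qquad\text{and}\qquad(3,1,2,6,4,5)
\]
of $\{1,\ldots,6\}$. The second graph arises from the first by replacing $(1,6),(4,3)$ with $(1,3),(4,6)$, so $(A,B)\lC(A^*,B^*)$ by \eqref{eq:swap}. Let $U$ be uniform on $(0,1)$ and independent of these variables. Let $(Z_t)$ and $(Z_t^*)$ be independent i.i.d.\ sequences distributed as $(A+U,B+U)$ and $(A^*+U,B^*+U)$. Hypothesis (a) holds by Lemma~\ref{lem:latent}. Hypothesis (b) holds because the conditioning has no effect.

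Put $d=h+1$. The patterns coincide exactly when no two of the $d$ sampled points of the graph form an inversion. For the first sequence, the values of $A$ must all equal $1$ or all differ from $1$. For the second, the values of $A^*$ must lie in $S\cup T$, where $S$ is $\{1\}$ or $\{2,3\}$ and $T$ is $\{4\}$ or $\{5,6\}$. We count separately the samples that meet both halves of $\{1,\ldots,6\}$ and those that meet only one. This gives
\[
6^dp=5^d+1,\qquad
6^dp^*=\sum_{s,t=1}^{2}\bigl((s+t)^d-s^d-t^d\bigr)+2(1+2^d)=4^d+2\cdot3^d-2^d-2.
\]
For $d\geq3$ we have $(4/5)^d+2(3/5)^d\leq118/125$, so $p^*<p$. Hence
\[
\OPD_h(\bX^*,\bY^*)<\OPD_h(\bX,\bY)\qquad\text{for every } h\geq2.
\]
For $h=2$ we have $q=1/6$, and the coefficient falls from $1/2$ to $2/5$. Adding independent Gaussian noise of small variance preserves both hypotheses and, for fixed $h$, the strict inequality. The failure thus also occurs with smooth positive densities.
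\end{example}

The obstruction is that, in the event $\{Z_0\leq Z_1\leq Z_2\}$, the middle point is confined to a bounded rectangle, whereas concordance ordering only controls orthants. Our main theorem determines exactly how much monotonicity remains.

\begin{theorem}\label{thm:main}
Let $h\geq1$.
\begin{enumerate}
\item[(i)] If $\bZ\lCC\bZ^*$, then
\begin{equation}\label{eq:main}
1-\OPD_h(\bX^*,\bY^*)\leq h\,\bigl(1-\OPD_h(\bX,\bY)\bigr).
\end{equation}
\item[(ii)] Let $u,u^*\in[0,1]$ satisfy $1-u^*\leq h(1-u)$. Then there are stationary processes whose windows satisfy $\bZ\lCC\bZ^*$, $\OPD_h(\bX,\bY)=u$ and $\OPD_h(\bX^*,\bY^*)=u^*$.
\item[(iii)] The factor $h$ in \eqref{eq:main} cannot be lowered, even if both processes are i.i.d.
\end{enumerate}
In particular, $\OPD_h$ is a measure of dependence with respect to $\lCC$ if and only if $h=1$.
\end{theorem}

The case $h=1$ of (i) is due to \cite{SS}. The proof of the theorem uses the construction of the next section and is given in Section~\ref{sec:proofs}.

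\section{An ordinal measure of dependence for patterns of any order}\label{sec:new}

A \emph{coding} is a map $\varphi$ from $S_h$ to a finite set. For a coding, we put
\[
p_\varphi=\Pr\bigl(\varphi(\Pi(\bX))=\varphi(\Pi(\bY))\bigr),\qquad
\kappa_\varphi(\bX,\bY)=\frac{p_\varphi-q_\varphi}{1-q_\varphi},
\]
where $q_\varphi$ is the value of $p_\varphi$ for independent vectors with the laws of $\bX$ and $\bY$. This is Cohen's kappa \cite{Cohen60} of the coded patterns, and the identity coding gives $\OPD_h$.

Every $\kappa_\varphi$ clearly satisfies Axioms 3 and 4. It also satisfies Axiom 1. Indeed, let $e_c$ and $f_c$ be the indicators that $\bX$ and $\bY$ have code $c$, and let $x_c$ and $y_c$ be their means. Then
\[
|p_\varphi-q_\varphi|=\Bigl|\sum_c\Cov(e_c,f_c)\Bigr|
\leq\frac12\sum_c\bigl(x_c(1-x_c)+y_c(1-y_c)\bigr)\leq1-\sum_cx_cy_c=1-q_\varphi .
\]

For $1\leq k\leq h$, consider the coding
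\[
T_k(\pi)=\{\pi_0,\ldots,\pi_{k-1}\},
\]
which retains the set of times at which the $k$ largest values occur. We write $p_k$, $q_k$ and $\kappa_k$ for the associated quantities.

\begin{proposition}\label{prop:top}
For every $1\leq k\leq h$, the relation $\bZ\lCC\bZ^*$ implies $p_k\leq p_k^*$, and $\kappa_k$ is a measure of dependence with respect to $\lCC$.
\end{proposition}

\begin{proof}
Let $(I,J)$ be a split. Given $\bZ_J$, the event that $Z_j\leq Z_i$ for all $i\in I$, $j\in J$ says that $\bZ_I$ lies in an upper orthant. Each pair of coordinates of its corner is $(\max_{j\in J}X_j,\max_{j\in J}Y_j)$. The first condition in (a) therefore gives
\[
\Pr(Z_j\leq Z_i\text{ for all }i\in I,\,j\in J)\leq\Pr(Z_j\leq Z_i^*\text{ for all }i\in I,\,j\in J).
\]
Given $\bZ_I^*$, the event on the right says that $\bZ_J$ lies in a lower orthant. The second condition in (a), applied to the split $(J,I)$, gives
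\[
\Pr(Z_j\leq Z_i^*\text{ for all }i\in I,\,j\in J)\leq\Pr(Z_j^*\leq Z_i^*\text{ for all }i\in I,\,j\in J).
\]
As there are no ties, the first probability in this chain is $\Pr(T_k(\Pi(\bX))=T_k(\Pi(\bY))=I)$, and the last is its starred counterpart. Summing over all $I$ with $k$ elements yields $p_k\leq p_k^*$. Since $q_k=q_k^*$, Axiom 5 follows. Axiom 2 holds because a permutation of the components only relabels the sets $I$.
\end{proof}

For two observations, this replacement in two steps is the argument of \cite{SS}, and it underlies the classical monotonicity of Kendall's $\tau$ \cite{YO,Tchen}. What we add is that it applies to any two blocks, and that the sets $T_1(\pi),\ldots,T_h(\pi)$ together determine $\pi$. The distance
\[
D(\pi,\sigma)=\#\{k\in\{1,\ldots,h\}:T_k(\pi)\neq T_k(\sigma)\}
\]
thus satisfies $1_{\{\pi\neq\sigma\}}\leq D(\pi,\sigma)\leq h\,1_{\{\pi\neq\sigma\}}$. Taking expectations, we obtain
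\begin{equation}\label{eq:sandwich}
1-p\leq\E D(\Pi(\bX),\Pi(\bY))=\sum_{k=1}^h(1-p_k)\leq h(1-p).
\end{equation}

\begin{definition}
The \emph{split pattern dependence} of order $h$ is
\[
\SPD_h(\bX,\bY)=\frac{\sum_{k=1}^h(p_k-q_k)}{\sum_{k=1}^h(1-q_k)}.
\]
\end{definition}

The idea of weighting pairs of patterns by a distance comes from \cite{SD}, and the normalization is that of the weighted kappa \cite{Cohen68}. Coincidences of the sets $T_k$ arise in selection problems for concomitants of order statistics \cite{YD}. In combinatorics, the indices $k$ not counted by $D$ form the connectivity set of $\pi^{-1}\sigma$ \cite{Stanley}.

\begin{theorem}\label{thm:spd}
\begin{enumerate}
\item[(i)] For every $h\geq1$, $\SPD_h$ is a measure of dependence with respect to $\lCC$. Moreover, $\SPD_1=\OPD_1$.
\item[(ii)] If $q<1$, there is a number $c>0$, depending only on $\Law(\bX)$ and $\Law(\bY)$, such that
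\begin{equation}\label{eq:approx}
c\,(1-\OPD_h)\leq1-\SPD_h\leq h\,c\,(1-\OPD_h).
\end{equation}
In particular, $\SPD_h=1$ if and only if $\OPD_h=1$.
\item[(iii)] No measure of dependence with respect to $\lCC$ satisfies (ii) with a factor smaller than $h$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Unless all $q_k$ equal $1$, in which case it vanishes, $\SPD_h$ is a convex combination of $\kappa_1,\ldots,\kappa_h$ with weights proportional to $1-q_k$. The weights are unchanged by the operations in Axioms 2 and 3, and they agree for pairs satisfying \eqref{eq:marg}. The axioms thus follow from Proposition~\ref{prop:top}. For $h=1$, the coding $T_1$ is injective.

(ii) For independent vectors, \eqref{eq:sandwich} gives $\sum_k(1-q_k)\geq1-q>0$. Dividing \eqref{eq:sandwich} by this sum yields \eqref{eq:approx} with $c=(1-q)/\sum_k(1-q_k)$.

(iii) Let $\mu$ satisfy (ii) with a factor $K$. Take the pairs from Theorem~\ref{thm:main}(ii) with $u=1-1/h$ and $u^*=0$; their construction has $q=1/(h+1)!$. They share the same $c$, and
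\[
c\leq1-\mu(\bX^*,\bY^*)\leq1-\mu(\bX,\bY)\leq Kc/h. \qedhere
\]
\end{proof}

The axioms in fact single out the codings $T_k$. The proof is given in Section~\ref{sec:proofs}.

\begin{theorem}\label{thm:unique}
Let $\varphi$ be a nonconstant coding. Then $\kappa_\varphi$ is a measure of dependence with respect to $\lCC$ if and only if there is a $k\in\{1,\ldots,h\}$ such that, for all $\pi,\sigma\in S_h$,
\[
\varphi(\pi)=\varphi(\sigma)\iff T_k(\pi)=T_k(\sigma).
\]
\end{theorem}

\begin{example}
Take $h=2$ in Example~\ref{ex:iid}, so that $q_1=q_2=1/3$. For the first sequence, $90$ of the $216$ equally likely samples give different patterns, all with $D=2$. For the second, $36$ samples give $D=2$ and $72$ give $D=1$. Disagreement becomes more frequent but less severe. Accordingly, $\SPD_2$ rises from $3/8$ to $1/2$, while $\OPD_2$ falls.
\end{example}

\section{Conditional concordance in contrast to other orderings}\label{sec:other}

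\subsection{Concordance ordering and hypothesis (b)}

One might hope that some modification of $\OPD_h$ satisfies the axioms in their original form. The next theorem excludes this. Its proof, given in Section~\ref{sec:proofs}, develops the two-level construction of \cite[Example 3.1]{SS}.

\begin{theorem}\label{thm:nogo}
Let $(\xi,\eta)$ and $(\xi^*,\eta^*)$ be any two pairs of random vectors satisfying \eqref{eq:marg}, and let $P$ and $P^*$ be the laws of $(\Pi(\xi),\Pi(\eta))$ and $(\Pi(\xi^*),\Pi(\eta^*))$. For each $\theta\in[0,1/2]$, there are pairs $\bZ$ and $\bZ^*$ that satisfy (b), and hence $\bZ\lC\bZ^*$, and whose patterns have the joint laws
\[
(1-\theta)P+\theta P^*\qquad\text{and}\qquad\theta P+(1-\theta)P^*.
\]
For $\theta>0$, the laws of $\bZ$ and $\bZ^*$ have the same null sets. If the given pairs are windows of stationary processes, so are $\bZ$ and $\bZ^*$. Consequently, for every $h\geq1$:
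\begin{enumerate}
\item[(i)] neither concordance ordering nor (b) implies \eqref{eq:K} for any finite $K$;
\item[(ii)] a measure of dependence with respect to $\lC$ that depends only on the law of $(\Pi(\bX),\Pi(\bY))$ is identically zero.
\end{enumerate}
\end{theorem}

The statement on null sets shows that the failure of (b) does not rest on a choice of versions of the conditional laws.

\subsection{Concordance of increments}

Ordinal patterns are functions of differences of observations, which suggests ordering the differences instead of the levels. The resulting condition involves only the laws of $\bZ$ and $\bZ^*$, and it applies to standard linear models.

\begin{theorem}\label{thm:incr}
Suppose that $Z_j-Z_i\lC Z_j^*-Z_i^*$ for all $0\leq i<j\leq h$. Then \eqref{eq:K} holds with $K=h(h+1)/2$. The hypothesis is satisfied by the moving averages
\begin{equation}\label{eq:ma}
Z_t=\sum_{l=1}^mc_lW_{t-l},\qquad Z_t^*=\sum_{l=1}^mc_lW^*_{t-l},
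\end{equation}
where $m\geq1$, $c_1,\ldots,c_m\in\R$, and $(W_t)$ and $(W_t^*)$ are bivariate i.i.d.\ sequences with $W_0\lC W_0^*$. No smaller constant is valid for all such moving averages.
\end{theorem}

The bound follows by counting discordant pairs, as for Kendall's $\tau$. The main point is its optimality. Both are proved in Section~\ref{sec:proofs}.

\subsection{Stronger orderings of single observations}

Finally, one could try to obtain $K=1$ by imposing a stronger ordering on the law of each observation. For $h\geq2$, this fails for every ordering that relates two distinct bivariate laws with the same continuous marginals and is preserved when common independent observations are appended.

\begin{proposition}
Let $h\geq2$, and let $\lambda\neq\lambda^*$ be bivariate laws with the same continuous marginals. There are independent $Z_1,\ldots,Z_h$ such that $\OPD_h$ strictly decreases when an independent $Z_0$ with law $\lambda$ is replaced by one with law $\lambda^*$.
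\end{proposition}

\begin{proof}
For a chain $(x_1,y_1)\leq\cdots\leq(x_h,y_h)$ in $[-\infty,\infty]^2$, put $x_0=y_0=-\infty$, $x_{h+1}=y_{h+1}=\infty$ and
\[
g_\lambda=\sum_{k=0}^h\lambda\bigl((x_k,x_{k+1})\times(y_k,y_{k+1})\bigr).
\]
This is a continuous function of the chain, since the marginals are continuous. If the chain is finite and strictly increasing in both coordinates, $g_\lambda$ is the probability of equal patterns given $Z_k=(x_k,y_k)$ for $1\leq k\leq h$.

The distribution functions $F$ and $F^*$ of $\lambda$ and $\lambda^*$ differ at some point $(s,t)$. If $F(s,t)>F^*(s,t)$, put all $h$ points at $(s,t)$. Then $g_\lambda-g_{\lambda^*}=2(F-F^*)(s,t)>0$. Otherwise, put the first point at $(-\infty,t)$ and the others at $(s,\infty)$. Only the rectangle $(-\infty,s)\times(t,\infty)$ contributes, and $g_\lambda-g_{\lambda^*}=(F^*-F)(s,t)>0$.

By continuity, $g_\lambda>g_{\lambda^*}$ in a neighborhood of some finite, strictly increasing chain. Taking $Z_1,\ldots,Z_h$ uniform on small squares around its points gives $p>p^*$.
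\end{proof}

\section{Proofs}\label{sec:proofs}

The optimal constants are all obtained from the following two laws on $\{0,\ldots,r\}^2$, where $r\geq1$:
\[
\gamma_r=\frac1r\Bigl(\delta_{(0,r)}+\sum_{k=1}^{r-1}\delta_{(k,k)}\Bigr),\qquad
\gamma_r^*=\frac1r\sum_{k=1}^r\delta_{(k-1,k)}.
\]
They have the same marginals, and $\gamma_r^*$ is comonotone. Hence $\gamma_r\lC\gamma_r^*$, although the mass off the diagonal is $1/r$ under $\gamma_r$ and $1$ under $\gamma_r^*$.

The next lemma bounds $K$ from below by the number of pattern changes that a single innovation can produce.

\begin{lemma}\label{lem:cross}
Let $v_1,\ldots,v_M$ span $\R^{h+1}$, and let $\varepsilon_1,\ldots,\varepsilon_M$ be independent and standard normal. Let $N_s$ be the number of $t\in\R$ for which the vector $tv_s+\sum_{l\neq s}\varepsilon_lv_l$ has a tie. Suppose that \eqref{eq:K} holds, with some $K\geq0$, for
\[
Z_i=\sum_{s=1}^Mv_{s,i}W_s,\qquad Z_i^*=\sum_{s=1}^Mv_{s,i}W_s^*,\qquad0\leq i\leq h,
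\]
whenever $(W_s)$ and $(W_s^*)$ are independent bivariate i.i.d.\ sequences with absolutely continuous marginals and $W_1\lC W_1^*$. Then
\[
K\geq\frac1M\sum_{s=1}^M\E N_s.
\]
\end{lemma}

\begin{proof}
The vector $\sum_l\varepsilon_lv_l$ has a density, so almost surely no two coordinates of $tv_s+\sum_{l\neq s}\varepsilon_lv_l$ agree for all $t$. Thus $N_s$ is finite. We call the values of $t$ that it counts \emph{crossing points}. At each of them, two coordinates exchange their order and never exchange it again.

Fix $r\geq1$ and $\theta\in(0,1)$, and let $\Delta_r$ be the uniform law on the diagonal of $\{0,\ldots,r\}^2$. Take
\[
(A,B)\sim(1-\theta)\Delta_r+\theta\gamma_r,\qquad(A^*,B^*)\sim(1-\theta)\Delta_r+\theta\gamma_r^*.
\]
Let $U$ be independent of these and uniform on $(0,1)$. With $\Phi$ the standard normal distribution function, put $t_k=\Phi^{-1}((k+U)/(r+1))$ for $0\leq k\leq r$. Let $W_s$ and $W_s^*$ be distributed as $(t_A,t_B)$ and $(t_{A^*},t_{B^*})$. Their marginals are absolutely continuous, and conditioning on $U$ shows that $W_1\lC W_1^*$. By assumption, $1-p^*\leq K(1-p)$.

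The two coordinates of $W_s$ differ with probability $\theta/r$. If they agree for all $s$, then $\bX=\bY$. Hence
\[
1-p\leq M\theta/r.
\]
Each $W_s^*$ is, with probability $1-\theta$, of the form $(\varepsilon_s,\varepsilon_s)$. Otherwise it is of the form $(t_{k-1},t_k)$, with $k$ uniform on $\{1,\ldots,r\}$. Suppose that exactly one index $s$ is of the second kind. Then the patterns of $\bX^*$ and $\bY^*$ differ if the interval $(t_{k-1},t_k)$ contains a crossing point. Let $N_{s,r}$ be the number of $k\in\{1,\ldots,r\}$ for which it does. We obtain
\[
1-p^*\geq\frac{\theta}{r}(1-\theta)^{M-1}\sum_{s=1}^M\E N_{s,r}.
\]
Combining the three inequalities and letting $\theta\to0$ gives $K\geq M^{-1}\sum_s\E N_{s,r}$.

The points $\Phi(t_k)$ form a grid of mesh $1/(r+1)$ whose end points tend to $0$ and $1$. Almost surely, no $t_k$ is a crossing point. Therefore $N_{s,r}=N_s$ for all large $r$, almost surely, and Fatou's lemma completes the proof.
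\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) By \eqref{eq:sandwich} and Proposition~\ref{prop:top},
\[
1-p^*\leq\sum_{k=1}^h(1-p_k^*)\leq\sum_{k=1}^h(1-p_k)\leq h(1-p).
\]
This is \eqref{eq:main} if $q<1$. If $q=1$, both coefficients are zero and \eqref{eq:main} is trivial.

(ii) Put $q_0=1/(h+1)!$, $w=q_0+(1-q_0)u$ and $w^*=q_0+(1-q_0)u^*$. Then $(w,w^*)\in[0,1]^2$ and $1-w^*\leq h(1-w)$. So $(w,w^*)$ lies in the convex hull of
\[
(1,1),\qquad(0,0),\qquad(0,1),\qquad(1-1/h,\,0).
\]
These four points are the masses given to the diagonal by the ordered pairs of laws
\[
\delta_{(0,0)}\lC\delta_{(0,0)},\quad
\delta_{(0,1)}\lC\delta_{(0,1)},\quad
\tfrac12(\delta_{(0,1)}+\delta_{(1,0)})\lC\tfrac12(\delta_{(0,0)}+\delta_{(1,1)}),\quad
\gamma_h\lC\gamma_h^*.
\]
Mixing them, we find laws $\nu\lC\nu^*$ on $\{0,\ldots,h\}^2$ with diagonal masses $w$ and $w^*$.

Let $(R_0,\ldots,R_h)$ be a uniformly random element of $S_h$, extended to a sequence of period $h+1$. Let $(A_t,B_t)$ and $(A_t^*,B_t^*)$ be i.i.d.\ with laws $\nu$ and $\nu^*$, and let $(U_t,V_t)$ be i.i.d.\ uniform on $(0,1)^2$. All these sequences are taken independent. Define
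\[
Z_t=\begin{cases}
(2R_t-1+U_t,\;2R_t-1+V_t)&\text{if }R_t\geq1,\\
(2A_t+U_t,\;2B_t+V_t)&\text{if }R_t=0,
\end{cases}
\]
and define $Z_t^*$ in the same way from $(A_t^*,B_t^*)$. Both processes are stationary, because a cyclic shift of a uniform permutation is uniform. Lemma~\ref{lem:latent}, with $\G$ generated by $(R_t)$, gives \eqref{eq:marg} and $\bZ\lCC\bZ^*$. The vectors $\bX$ and $\bY$ are exchangeable, so $q=q_0$.

The window contains exactly one time $t$ with $R_t=0$. The other $h$ components are ranked alike in $\bX$ and $\bY$. The value $X_t$ exceeds exactly $A_t$ of the other components of $\bX$, and $Y_t$ exceeds exactly $B_t$ of those of $\bY$. The patterns therefore agree if and only if $A_t=B_t$. Thus $p=w$, and likewise $p^*=w^*$, as required.

(iii) Apply Lemma~\ref{lem:cross} to the $h+1$ unit vectors. The pairs considered there are windows of i.i.d.\ processes, and $\bZ\lCC\bZ^*$ by Lemma~\ref{lem:latent}. The crossing points for an index $s$ are the $h$ distinct values $\varepsilon_l$, $l\neq s$. Hence $N_s=h$ almost surely, and $K\geq h$.

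For the final assertion, note that $\OPD_h$ satisfies Axioms 1, 3 and 4 because every $\kappa_\varphi$ does, and that Axiom 2 is immediate. Axiom 5 is \eqref{eq:K} with $K=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unique}]
The condition is sufficient by Proposition~\ref{prop:top}. Conversely, let $\kappa_\varphi$ be a measure of dependence with respect to $\lCC$. Write $\pi\sim\sigma$ if $\varphi(\pi)=\varphi(\sigma)$, and let $w(\pi,\sigma)$ be the indicator of this relation. We regard a pattern $\pi$ as the map $a\mapsto\pi_a$ from positions to times.

\emph{Step 1: the classes of $\sim$ are cosets.} Let $\pi\sim\sigma$, and choose $\rho\not\sim\pi$. Consider vectors whose pair of patterns is $(\pi,\sigma)$ or $(\rho,\rho)$, each with probability $1/2$. Then $p_\varphi=1$ and $q_\varphi=1/2$, so $\kappa_\varphi=1$. By Axiom 2, this value persists when the times are relabeled by any $\tau\in S_h$, which forces $\tau\pi\sim\tau\sigma$. It follows that the class $H$ of the identity is a subgroup, and that $\pi\sim\sigma$ if and only if $\pi^{-1}\sigma\in H$. Two positions $a$ and $b$ lie in the same orbit of $H$ if and only if $\pi_a=\sigma_b$ for some $\pi\sim\sigma$.

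\emph{Step 2: a consequence of Axiom 5.} Fix a time $i$ and two arrangements $\alpha=(\alpha_1,\ldots,\alpha_h)$ and $\beta=(\beta_1,\ldots,\beta_h)$ of the other times. For $0\leq a\leq h$, let $\alpha^a$ be the pattern obtained by inserting $i$ after the first $a$ entries of $\alpha$, and define $\beta^a$ in the same way. For a random element $(A,B)$ of $\{0,\ldots,h\}^2$, put
\[
X_i=U_i-2A,\quad Y_i=V_i-2B,\quad X_{\alpha_j}=U_{\alpha_j}-2j+1,\quad Y_{\beta_j}=V_{\beta_j}-2j+1\quad(1\leq j\leq h).
\]
Here the $U_l$ and $V_l$ are uniform on $(0,1)$, independent of each other and of $(A,B)$. The patterns are then $\alpha^A$ and $\beta^B$. The two laws in \eqref{eq:swap} for $(A,B)$ produce pairs with $\bZ\lCC\bZ^*$, by Lemma~\ref{lem:latent}. Axiom 5 gives $p_\varphi\leq p_\varphi^*$; if $q_\varphi=1$, both sides equal $1$. Thus
\begin{equation}\label{eq:super}
w(\alpha^a,\beta^{b'})+w(\alpha^{a'},\beta^b)\leq w(\alpha^a,\beta^b)+w(\alpha^{a'},\beta^{b'})\qquad\text{for }a<a',\ b<b'.
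\end{equation}

\emph{Step 3: the orbits are intervals and determine $H$.} Let $a<b$ lie in one orbit. Then $\alpha^a\sim\beta^b$ for suitable $i$, $\alpha$ and $\beta$. By \eqref{eq:super},
\[
1\leq w(\alpha^a,\beta^b)+w(\alpha^b,\beta^a)\leq w(\alpha^a,\beta^a)+w(\alpha^b,\beta^b).
\]
By transitivity, $\beta^a\sim\beta^b$ or $\alpha^a\sim\alpha^b$. Both $(\alpha^a)^{-1}\alpha^b$ and $(\beta^a)^{-1}\beta^b$ equal the cycle $(a\ \,a+1\ \cdots\ b)$, so this cycle belongs to $H$. The orbits are therefore intervals. Applying the same conclusion to neighboring positions, we see that $H$ contains every adjacent transposition within an orbit. Hence $H$ consists of all permutations that preserve each orbit.

\emph{Step 4: there are two orbits.} There is more than one, since $\varphi$ is not constant. Suppose that $a<b<c$ lie in three different orbits. Then $\alpha^a$, $\alpha^b$ and $\alpha^c$ are pairwise inequivalent, and \eqref{eq:super} with $\beta=\alpha$ gives the contradiction
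\[
1=w(\alpha^a,\alpha^c)+w(\alpha^b,\alpha^b)\leq w(\alpha^a,\alpha^b)+w(\alpha^b,\alpha^c)=0.
\]
So the orbits are $\{0,\ldots,k-1\}$ and $\{k,\ldots,h\}$ for some $k$. Then $\pi^{-1}\sigma\in H$ if and only if $T_k(\pi)=T_k(\sigma)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nogo}]
After one strictly increasing transformation, all components of the given vectors lie in $(0,1)$. For $a,b\in\{0,1\}$, let $Q_{ab}$ be the law of $(\xi+a,\eta+b)$ if $a\neq b$, and the law of $(\xi^*+a,\eta^*+b)$ if $a=b$. Scalars are added to every component. Put
\[
Q=\tfrac12(Q_{01}+Q_{10}),\qquad Q^*=\tfrac12(Q_{00}+Q_{11}),
\]
and let $\bZ$ and $\bZ^*$ have the laws $(1-\theta)Q+\theta Q^*$ and $\theta Q+(1-\theta)Q^*$. Condition \eqref{eq:marg} holds, and the assertions on patterns and null sets are immediate. For processes, we add the same random levels $(a,b)$ at all times, which preserves stationarity.

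To prove $\bZ\lC\bZ^*$, it suffices to show $Q\lC Q^*$, because $\theta\leq1/2$. Fix $x,y\in\R^{h+1}$, let $F_{ab}$ be the distribution function of $Q_{ab}$ at $(x,y)$, and put $f_a=\Pr(\xi+a\leq x)$ and $g_b=\Pr(\eta+b\leq y)$. By \eqref{eq:marg} for the given pairs,
\[
f_a+g_b-1\leq F_{ab}\leq\min(f_a,g_b)\qquad\text{for all }a,b.
\]
If some $x_i\leq1$, then $f_1=0$, and otherwise $f_0=1$. Likewise, $g_1=0$ or $g_0=1$. This leaves four cases:
\begin{itemize}
\item if $f_1=g_1=0$, then $F_{01}=F_{10}=0$;
\item if $f_1=0$ and $g_0=1$, then $F_{10}=0$ and $F_{01}\leq f_0=F_{00}$;
\item if $f_0=1$ and $g_1=0$, then $F_{01}=0$ and $F_{10}\leq g_0=F_{00}$;
\item if $f_0=g_0=1$, then $F_{01}+F_{10}=g_1+f_1\leq1+F_{11}=F_{00}+F_{11}$.
\end{itemize}
In each case, $F_{01}+F_{10}\leq F_{00}+F_{11}$. The reflection $z\mapsto2-z$ of all components leads to a construction of the same form, so the survival functions are ordered as well.

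Any single observation $Z_j$ determines $(a,b)$ through the integer parts of its coordinates. For a split $(I,J)$, the conditional law of $\bZ_I$ given $\bZ_J=z$ is thus the one under the corresponding $Q_{ab}$, whatever the mixing weights are. The same kernel serves for $\bZ$ and $\bZ^*$, and (b) follows.

For (i), let $\xi=\eta$ have i.i.d.\ uniform components, and let $\xi^*$ and $\eta^*$ be independent copies of $\xi$. Then $\OPD_h(\bX,\bY)=1-\theta$ and $\OPD_h(\bX^*,\bY^*)=\theta$. Now let $\theta\to0$.

For (ii), let $\mu$ be such a measure. Taking $\theta=0$, Axiom 5 gives $\mu(\xi,\eta)\leq\mu(\xi^*,\eta^*)$ for any two pairs satisfying \eqref{eq:marg}. Exchanging the pairs gives equality. Choosing $\xi^*$ and $\eta^*$ independent, we obtain $\mu(\xi,\eta)=0$ from Axiom 4.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:incr}]
Let $e_{ij}$ be the probability that $X_j-X_i$ and $Y_j-Y_i$ have opposite signs. As there are no ties,
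\[
e_{ij}=1-\Pr(Z_j-Z_i\leq0)-\Pr(Z_j-Z_i\geq0),
\]
so $e_{ij}^*\leq e_{ij}$. The patterns differ if and only if opposite signs occur for some $i<j$. Hence
\[
1-p^*\leq\sum_{i<j}e_{ij}^*\leq\sum_{i<j}e_{ij}\leq\frac{h(h+1)}2\,(1-p).
\]
For the processes \eqref{eq:ma}, condition \eqref{eq:marg} holds because $W_0$ and $W_0^*$ have the same marginals. Each $Z_j-Z_i$ is a linear combination of the independent vectors $W_s$ with scalar coefficients. Concordance ordering is preserved by a scalar factor of either sign and by independent summands. Replacing the $W_s$ by the $W_s^*$ one at a time thus verifies the hypothesis.

For optimality, let $m\geq h+2$. Put $c_l=l$ for $1\leq l\leq m$, and $c_l=0$ otherwise. The window of \eqref{eq:ma} has the form required in Lemma~\ref{lem:cross}, with the $M=m+h$ vectors
\[
v_s=(c_{-s},c_{1-s},\ldots,c_{h-s}),\qquad-m\leq s\leq h-1.
\]
The vectors with $-m\leq s\leq h-m$ form a triangular basis of $\R^{h+1}$, and so do those with $-1\leq s\leq h-1$. These two index ranges are disjoint. For each $s$, the vector $y=\sum_{l\neq s}\varepsilon_lv_l$ therefore has a density.

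For the $m-h$ indices with $h-m\leq s\leq-1$, we have $v_{s,j}-v_{s,i}=j-i$. The crossing points are then
\[
\frac{y_i-y_j}{j-i},\qquad0\leq i<j\leq h.
\]
These are distinct linear functions of $y$, so their values are almost surely distinct, and $N_s=h(h+1)/2$. Lemma~\ref{lem:cross} gives
\[
K\geq\frac{m-h}{m+h}\cdot\frac{h(h+1)}2,
\]
and it remains to let $m\to\infty$.
\end{proof}

\section{Conclusion and Outlook}

Whether ordinal patterns yield a measure of dependence in the axiomatic sense depends on the ordering in the fifth axiom. For concordance ordering, no nonzero coefficient based on the patterns alone qualifies. For conditional concordance, split pattern dependence qualifies for every $h$, while $\OPD_h$ satisfies the axiom up to the optimal factor $h$. A small decrease of $\OPD_h$ with $h\geq2$ therefore need not indicate a loss of concordance, and $\SPD_h$ is better suited to such comparisons. It can be computed from the same table of pattern frequencies.

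Two questions remain open. Theorem~\ref{thm:main}(ii) describes the attainable nonnegative values for stationary processes, which need not be ergodic. For i.i.d.\ processes we have found the optimal factor, but not the whole attainable set. Theorem~\ref{thm:unique} classifies the admissible codings, but not all admissible weight functions on pairs of patterns. For these, \eqref{eq:super} is a necessary condition.

\end{document}
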